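# Online Scheduling of Batch Jobs on Heterogeneous NBU Servers: The Optimal Competitive Ratio for Mean Maximum Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive scheduling of batch jobs on $m$ parallel servers. Service times are independent and New-Better-than-Used (NBU), with known distributions that may differ across servers. For identical servers, Sun, Koksal, and Shroff showed that First-Come, First-Served (FCFS) has at most twice the optimal mean maximum delay, even against policies that know all arrivals in advance. We ask whether any online policy retains a constant factor when the servers differ. The answer is no, even for exponential servers. For $N$ tasks, the best worst-case ratio over NBU systems is
$$\Theta\left(\min\left\{m,\ \frac{\ln\ln N}{\ln\ln\ln N}\right\}\right).$$
It is attained by a variant of FCFS in which each server has a waiting threshold that rises with use. This policy needs neither $N$ nor an estimate of the optimum. The lower bound also holds for randomized policies.

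## I. Introduction

A job that is split into parallel tasks ends only when its last task ends, so rare long service times can dominate its delay [1]. Sun, Koksal, and Shroff [2] analyzed such jobs under arbitrary arrivals and NBU service times. Most of their results allow each server its own service time distribution. The exceptions are their factor-two guarantees for FCFS, which concern the maximum delay and, for nondecreasing batch sizes, metrics such as the $p$-norm of delay. These require identical servers.

FCFS itself cannot cope with unequal servers. If two tasks arrive together at servers with constant service times $1$ and $M>1$, every work-conserving policy has maximum delay $M$, while the optimum is at most $2$. The classical remedy is to keep the slow server idle until a threshold is reached [3]. For deterministic jobs of known size on machines of different speeds, Bansal and Cloostermans [4] gave a constant-competitive online algorithm for the maximum delay.

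Thus a constant factor is achievable with random service times alone, and with unequal servers alone. We ask whether it is achievable with both.

### A. Our Contributions

We determine the best competitive ratio for NBU servers up to universal constants.

- We introduce the Tail-Budget FCFS (TB-FCFS) policy. With $d$ distinct NBU distributions and $N$ tasks, its mean maximum delay is within a factor $O(\min\{d,\ln\ln N/\ln\ln\ln N\})$ of the optimum (Theorem 1).
- We prove a matching lower bound for all online policies (Theorem 2 and Corollary 1). The dependence on $N$ is already necessary for exponential servers and single-task jobs.
- For the mean $p$-norm of delay, we obtain a lower bound of order $\ln p/\ln\ln p$ (Corollary 2).

The obstacle is that a server with a heavier tail can be used only so often before it produces a very long service time. A scheduler that knows the arrivals spends these uses just before the load rises. An online scheduler cannot tell when that will be.

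### B. Organization of the Paper

Section II gives the model, and Section III states the results. Section IV proves them, with some details in the appendices. Section V concludes.

## II. Model and Formulation

### A. Queueing System Model

We use the model of [2] with finitely many jobs. Job $i\in\{1,\ldots,n\}$ arrives at time $a_i\ge0$ with $k_i$ tasks. The job parameters $\mathcal I=\{n,(a_i,k_i)_{i=1}^n\}$ are arbitrary, but depend neither on the service times nor on the scheduler's actions. We number the $N=\sum_i k_i$ tasks so that their arrival times satisfy $\alpha_1\le\cdots\le\alpha_N$.

Any task can run on any of the $m$ servers. Service times are positive and independent. Those on server $l$ have complementary distribution function $\bar F_l$, which is NBU:
$$\bar F_l(x+y)\le\bar F_l(x)\bar F_l(y),\qquad x,y\ge0.\tag{1}$$

### B. Scheduling Policies

Let $\Pi$ be the set of causal, non-preemptive policies. Such a policy knows the distributions $\bar F_l$, but learns a service time only by watching the task run. It may randomize, leave servers idle, and know $\mathcal I$ in advance. A policy is **non-anticipative**, or online, if it learns of each job only on arrival.

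### C. Delay Metrics

Suppose that task $j$ starts at time $s_j$ on server $l_j$ and has service time $X_j$. Its wait is $w_j=s_j-\alpha_j$. The delay $D_i$ of job $i$ is the largest value of $w_j+X_j$ among its tasks. Define
$$D_{\max}=\max_i D_i=\max_j(w_j+X_j),\qquad \mathrm{OPT}(\mathcal I)=\inf_{\pi\in\Pi}\mathbb E[D_{\max}(\pi)\mid\mathcal I].$$
The optimal competitive ratio is
$$\rho(m,N)=\sup_{\text{systems}}\ \inf_P\ \sup_{\mathcal I}\ \frac{\mathbb E[D_{\max}(P)\mid\mathcal I]}{\mathrm{OPT}(\mathcal I)},$$
where the system has at most $m$ NBU servers, $P$ is non-anticipative, and $\mathcal I$ has at most $N$ tasks.

Let $\Lambda(N)$ be the least positive integer $\Lambda$ with $\Lambda^\Lambda\ge\log_2(2N)$. Then $\Lambda(N)\sim\ln\ln N/\ln\ln\ln N$ as $N\to\infty$. Throughout, a power of two means $2^c$ with $c\in\mathbb Z$.

## III. Main Results

### A. The Tail-Budget FCFS Policy

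Let $\theta_l=\min\{x:\bar F_l(x)\le1/2\}>0$. Divide the servers into **groups** $\{l:2^{c-1}<\theta_l\le2^c\}$, $c\in\mathbb Z$.

At any time, let $K_l(w,\eta)$ count the tasks $j$ started so far in the group of server $l$ for which $\bar F_{l_j}(w)\ge\eta$. The **threshold** $h_l$ is the least $w\ge0$ such that
$$1+K_l(w,\eta)\le\frac1{2\eta}\qquad\text{for all }\eta\in(0,\bar F_l(w)].\tag{2}$$

To see that it exists, list $\bar F_l(w)$ together with the numbers $\min\{\bar F_{l_j}(w),\bar F_l(w)\}$ for the tasks started in the group. Condition (2) says that the $i$-th largest entry is at most $1/(2i)$ for every $i$. The entries are right-continuous in $w$ and decrease to zero. Hence $h_l$ is finite, and (2) holds exactly when $w\ge h_l$. Also, $h_l\ge\theta_l$, and $h_l$ never decreases over time.

For example, suppose that an exponential server of rate $\mu$ is alone in its group and has started $i$ tasks. Its threshold is then $\mu^{-1}\ln(2i+2)$.

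> **Algorithm 1: Tail-Budget FCFS (TB-FCFS).**
> 1. Keep the unassigned tasks in order of their numbers.
> 2. As soon as the first of them has waited at least $h_l$ for some idle server $l$, start it on such a server, breaking ties by server index.
> 3. Update the thresholds after every assignment.

**Theorem 1.** *If the servers have $d$ distinct NBU service time distributions, then for every $\mathcal I$ with $N$ tasks,*
$$\mathbb E[D_{\max}(\text{TB-FCFS})\mid\mathcal I]\le648\min\{d,\Lambda(N)\}\,\mathrm{OPT}(\mathcal I).$$

In particular, a bounded number of server types gives a bounded ratio, however many servers there are. We have not optimized the constant.

### B. Lower Bounds for Non-anticipative Policies

**Theorem 2.** *For every integer $L\ge5$, there are*

*(a) a system of $L$ servers with shifted exponential service times, and*

*(b) a system of at most $L^{9L}$ servers with exponential service times,*

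*with the following property. In either system, for every non-anticipative policy $P$, there is an instance $\mathcal I$ of $N$ single-task jobs such that $\log_2(2N)\le L^{9L}$ and*
$$\mathbb E[D_{\max}(P)\mid\mathcal I]\ge\frac L{25}\,\mathrm{OPT}(\mathcal I).$$

**Corollary 1.** *$\rho(m,N)=\Theta(\min\{m,\Lambda(N)\})$, with universal constants.*

*Proof.* Theorem 1 gives the upper bound. Put $L=\min\{m,\lfloor(\Lambda(N)-1)/9\rfloor\}$. If $L\ge5$, then $L^{9L}<\log_2(2N)$ and Theorem 2(a) applies. Otherwise $\min\{m,\Lambda(N)\}\le45$, and $\rho\ge1$ suffices. ∎

**Corollary 2.** *For each large $p$, there is a system of exponential servers in which every non-anticipative policy has competitive ratio $\Omega(\ln p/\ln\ln p)$ for $\mathbb E\|(D_1,\ldots,D_n)\|_p$, even with single-task jobs.*

*Proof.* Apply Theorem 2(b) with the largest $L$ such that $L^{9L}\le p$. On its instances $n^{1/p}\le2$, so the $p$-norm lies between $D_{\max}$ and $2D_{\max}$. ∎

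Anand et al. [5] proved an $\Omega(m)$ lower bound for the maximum delay on unrelated machines, where processing times depend on the job–machine pair. In Theorem 2, all tasks are interchangeable. Eberle et al. [6] gave an $O(\log\log m)$-competitive algorithm for stochastic load balancing on related machines. Their objective is the makespan without release times, so a constant fraction of the capacity can be sacrificed. For the maximum delay, such a loss accumulates over time. Deliberate waiting based on mean service times has also been used for weighted completion time, for example in [7].

## IV. Proofs of the Main Results

The proof of Theorem 1 has three steps.

1. **Sample-path comparison.** For a set $S$ of servers, we introduce a clock that discounts their thresholds. On this clock, we bound the number of overdue tasks by the number of tasks that a benchmark runs outside $S$.
2. **Coupling arguments.** We adapt the NBU coupling of [2] to this clock, restarting the benchmark whenever the comparison fails.
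3. **Layered induction.** We bound the thresholds on successively larger sets $S$. The doubly exponential layers are in the spirit of [8].

Theorem 2 is proved in Section IV-D. Both proofs use the following identity. Call a task **$x$-exposed** if every task assigned before it has service time at most $x$.

**Lemma 1.** *Under any policy in $\Pi$,*
$$\mathbb E\sum_{j\ x\text{-exposed}}\bar F_{l_j}(x)=\Pr[\max_jX_j>x].$$

*Proof.* Given the service times of the earlier assignments and the chosen server $l$, the next service time exceeds $x$ with probability $\bar F_l(x)$. The left side is therefore the expected number of $x$-exposed tasks with $X_j>x$. That number is $1$ if $\max_jX_j>x$, and $0$ otherwise. ∎

### A. Step 1: Sample-path Comparison

Fix $\mathcal I$, and let $T$ be the power of two with $6\,\mathrm{OPT}<T\le12\,\mathrm{OPT}$. In Steps 1–3, the symbols $s_j,l_j,w_j$ refer to TB-FCFS. The state at a given time includes all assignments made at that time.

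Fix a set $S$ of servers. Let $\sigma_S(t)=\max_{l\in S}h_l(t)$, with $\sigma_\emptyset(t)=0$, and let $\sigma_S$ be its final value. For a **virtual time** $y\ge0$, define the stopping time
$$\psi(y)=\min\{t\ge0:t-\sigma_S(t)\ge y\}.$$
The function $t-\sigma_S(t)$ is right-continuous and has slope one, apart from finitely many downward jumps. Hence $\psi$ is right-continuous, and
$$\psi(y)=y+\sigma_S(\psi(y)),\qquad \psi(y')-\psi(y)\ge y'-y\quad(y'\ge y).\tag{3}$$

The virtual start time of task $j$ is $z_j=\min\{y\ge0:\psi(y)\ge s_j\}$. Then $z_1\le\cdots\le z_N$, and
$$z_j\le y\iff s_j\le\psi(y),\qquad w_j\le\sigma_S+z_j-\alpha_j.\tag{4}$$

Call $y$ **backlogged** if $\alpha_j\le y<z_j$ for some $j$. At time $\psi(y)$, such a task is unassigned and has waited at least $\sigma_S(\psi(y))$. So all servers in $S$ are busy at time $\psi(y)$.

The next definition adapts the weak work-efficiency ordering of [2].

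**Definition 1.** TB-FCFS **keeps pace** with another schedule from virtual time $u$ if the following holds. Whenever that schedule runs a task on $l\in S$ during $[y,y']$, with $y\ge u$ and $y'$ backlogged, some task $j$ has $l_j=l$ and $z_j\in(y,y']$.

For an integer $v\ge0$, define
$$\mathcal O_v(y)=\big\{j:\ \alpha_j+vT<\min\{y,z_j\},\ \text{ and }(z_j>y\text{ or }l_j\notin S)\big\}.$$
These tasks have waited more than $vT$ in virtual time by $y$, and are either still waiting or were started outside $S$. Note that $\mathcal O_{v+1}(y)\subseteq\mathcal O_v(y)$.

**Proposition 1.** *Suppose that a schedule runs every task $j$ within $[\alpha_j+vT,\alpha_j+(v+1)T]$, and runs at most $b$ tasks outside $S$. If TB-FCFS keeps pace with it from $u\ge0$, then*
$$|\mathcal O_{v+1}(y)|\le|\mathcal O_v(u)|+b\qquad\text{for all }y\ge u.$$

*Proof.* See Appendix A. ∎

### B. Step 2: Coupling Arguments

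Choose a benchmark $\pi\in\Pi$ with $\mathbb E[D_{\max}(\pi)]\le T/6$. Put $r_l=\bar F_l(T)$, and consider the event
$$\mathcal A=\Big\{D_{\max}(\pi)\le T,\ \ \sum_j r_{l_j(\pi)}\le\tfrac12\Big\}.$$
Markov's inequality gives $\Pr[D_{\max}(\pi)>T]\le1/6$. By Lemma 1, the sum of $r_{l_j(\pi)}$ over the $T$-exposed tasks has mean at most $1/6$. It thus exceeds $1/2$ with probability at most $1/3$. When $D_{\max}(\pi)\le T$, all tasks are $T$-exposed. Therefore $\Pr[\mathcal A]\ge1/2$.

Call $b\ge0$ a **budget** for $S$ if, on $\mathcal A$, policy $\pi$ runs at most $b$ tasks outside $S$. We use three budgets:

- $N$ is a budget for every $S$.
- $1/(2\eta)$ is a budget for $S$ if $r_l\ge\eta>0$ for all $l\notin S$.
- $0$ is a budget for $S^*=\{l:r_l\le1/2\}$.

**Lemma 2.** *Fix $u\ge0$ and $v\ge0$. On an extension of the probability space, there is a run of $\pi$ such that:*

1. *The run is independent of the history of TB-FCFS up to $\psi(u)$.*
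2. *Almost surely, TB-FCFS keeps pace from $u$ with this run delayed by $vT$.*

*Proof.* See Appendix B. ∎

**Proposition 2.** *Let $b$ be a budget for $S$. There is a nonnegative integer random variable $\nu$, determined by the run of TB-FCFS, with $\mathbb E[\nu]\le2$ and the following property. At most $\nu b$ tasks have both $l_j\notin S$ and $w_j>\sigma_S+\nu T$. If $b=0$, then $w_j\le\sigma_S+\nu T$ for every task $j$.*

*Proof.* Let $u_v=\inf\{y:|\mathcal O_v(y)|>vb\}$, with $\inf\emptyset=\infty$. For each $j$, the set $\{y:j\in\mathcal O_v(y)\}$ is empty or an open interval with left endpoint $\alpha_j+vT$. So a finite $u_v$ equals one of the finitely many numbers $\alpha_j+vT$, and it satisfies $|\mathcal O_v(u_v)|\le vb$.

Fix one such number $u$. By (4), the event $\{u_v=u\}$ is determined by the history up to $\psi(u)$. Take the run of $\pi$ from Lemma 2. Given $u_v=u$, it satisfies $\mathcal A$ with probability at least $1/2$.

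In that case, Proposition 1 gives $|\mathcal O_{v+1}(y)|\le(v+1)b$ for $y\ge u$. The same bound holds for $y<u$ because $\mathcal O_{v+1}(y)\subseteq\mathcal O_v(y)$. Hence $u_{v+1}=\infty$. This inclusion also shows that $u_v=\infty$ implies $u_{v+1}=\infty$. By induction, $\Pr[u_v<\infty]\le2^{-v}$.

Let $\nu=\min\{v:u_v=\infty\}$. Then $\mathbb E[\nu]\le\sum_{v\ge0}2^{-v}=2$. By (4), a task with $w_j>\sigma_S+\nu T$ has $z_j>\alpha_j+\nu T$. It thus belongs to $\mathcal O_\nu(y)$ for some $y$, and for all large $y$ if $l_j\notin S$. Both claims follow, since $|\mathcal O_\nu(y)|\le\nu b$ for all $y$. ∎

### C. Step 3: Layered Induction

Call a task **$w$-admissible** if its server's threshold was at most $w$ just before the task was assigned. Every task with $w_j\le w$ is $w$-admissible.

**Lemma 3.** *For each group and all $w,\eta>0$, at most $1/(2\eta)$ of the $w$-admissible tasks served in that group have $\bar F_{l_j}(w)\ge\eta$.*

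*Proof.* Apply (2) just before the last such task is assigned. ∎

**Proposition 3.** *Let $S\subseteq S'\subseteq S^*$, let $b$ be a budget for $S$, and take $\nu$ from Proposition 2. Suppose that an integer $\kappa\ge1$ satisfies $2br_l^\kappa\le1$ for all $l\in S'\setminus S$. Then*
$$\sigma_{S'}\le\max\{\sigma_S,\kappa T\}+(\nu+1)T.$$

*Proof.* Denote the right side by $w'$, and put $w=\sigma_S+\nu T\le w'-T$. Fix $l\in S'\setminus S$ and $0<\eta\le\bar F_l(w')$. It suffices to verify (2) at $w'$ after all tasks have been assigned.

Since $T$ is a power of two, $S^*=\{l':\theta_{l'}\le T\}$ is a union of groups. By (1), every server $l'$ in the group of $l$ therefore satisfies $\bar F_{l'}(w')\le\bar F_{l'}(w)/2$. Lemma 3, applied with $2\eta$, shows that the $w$-admissible tasks contribute at most $1/(4\eta)$ to $K_l(w',\eta)$.

Every other task has $l_j\notin S$ and $w_j>w$. By Proposition 2, there are at most $\nu b$ of them. Since $w'\ge(\kappa+\nu+1)T$, (1) gives $\eta\le r_l^\kappa2^{-\nu-1}$. Consequently,
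$$\eta(1+\nu b)\le2^{-\nu-2}(1+\nu)\le\tfrac14.$$
Adding the two contributions gives $1+K_l(w',\eta)\le1/(2\eta)$. ∎

The next lemma passes from waits to delays. Let $W=\max_jw_j$.

**Lemma 4.** *Under TB-FCFS, $\mathbb E[D_{\max}]\le9\,\mathbb E[W]$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Suppose that $\emptyset=S_0\subseteq S_1\subseteq\cdots\subseteq S_J=S^*$, and that Proposition 3 applies to each consecutive pair with the same $\kappa$. Iterating gives
$$\sigma_{S^*}\le\kappa T+\sum_{i=0}^{J-1}(\nu_i+1)T,\qquad\mathbb E[\nu_i]\le2.$$
Proposition 2 for $S^*$, with budget $0$, then yields
$$\mathbb E[W]\le(\kappa+3J+2)T.\tag{5}$$
We use two chains.

First, write $\Lambda=\Lambda(N)$ and take $\kappa=J=\Lambda$. For $1\le i\le\Lambda$, let
$$\eta_i=2^{-\Lambda^{\Lambda-i}},\qquad S_i=\{l:r_l\le\eta_i\}.$$
For $S_0$, use the budget $N$ and the inequality $\eta_1^\Lambda\le1/(2N)$. For $1\le i<\Lambda$, use the budget $1/(2\eta_i)$ and the identity $\eta_{i+1}^\Lambda=\eta_i$. Then (5) gives $\mathbb E[W]\le6\Lambda T$.

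Second, let $\eta_1<\cdots<\eta_J$ be the distinct values of $r_l$ on $S^*$, so that $J\le d$. Take $S_i=\{l:r_l\le\eta_i\}$ for $i\ge1$, and $\kappa=1$. For $0\le i<J$, use the budget $1/(2\eta_{i+1})$, or $N$ if $\eta_{i+1}=0$. Then (5) gives $\mathbb E[W]\le6dT$.

Lemma 4 and $T\le12\,\mathrm{OPT}$ complete the proof. ∎

### D. The Lower Bound

We use a random instance, following Yao's method [9]. Preserving a backlog with a stream of arrivals is a standard device in flow-time lower bounds; see [10]. Here we repeat the streams so often that clearing every backlog would produce a long service time.

**Servers.** Put $\lambda_q=L^{9(L+1-q)}$ for $1\le q\le L+1$. The servers form levels $1,\ldots,L$.

- In system (a), $B=1$, and level $q$ is one server with service time $1+\mathrm{Exp}(\lambda_q)$.
- In system (b), $B=\lambda_1$, and level $q$ consists of $B/\lambda_q$ servers with service time $\mathrm{Exp}(\lambda_q)$.

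Here $\mathrm{Exp}(\lambda)$ has rate $\lambda$. Each level completes about $B$ tasks per unit time, but higher levels have heavier tails.

**Arrivals.** Put $n_q=8^{L\lambda_{q+1}}$ for $1\le q\le L$. There are $n_1$ rounds, starting at consecutive multiples of $L^2$. The rounds have i.i.d. heights $H\in\{1,\ldots,L\}$, with
$$\Pr[H\ge q]=n_q/n_1.$$
In a round starting at time $t_1$, stage $q$ is the interval $[t_q,t_{q+1})$, where $t_{q+1}=t_q+q$. Only stages $q\le H$ have arrivals. In such a stage, $2qB$ single-task jobs arrive at $t_q$, and $qB$ more arrive at each of $t_q+1,\ldots,t_q+q-1$.

Stage $q$ thus brings $q(q+1)B$ tasks, and a round brings at most $L^3B$. Every realization satisfies
$$\log_2(2N)\le1+3L\lambda_2+(9L+3)\log_2L\le L^{9L}.$$

**Lemma 5.** *For this random instance, $\mathbb E[\mathrm{OPT}(\mathcal I)]\le5$.*

*Proof.* See Appendix D. ∎

**Lemma 6.** *For this random instance, every non-anticipative policy $P$ has $\mathbb E[D_{\max}(P)]\ge L/5$.*

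*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* By Lemmas 5 and 6, the average of $\mathbb E[D_{\max}(P)\mid\mathcal I]-(L/25)\,\mathrm{OPT}(\mathcal I)$ over $\mathcal I$ is nonnegative. So this difference is nonnegative for some realization of $\mathcal I$. ∎

## V. Conclusions

With heterogeneous NBU servers, no online policy achieves a universal constant factor for the mean maximum delay. Waiting thresholds that rise with use achieve the best possible order in both $m$ and $N$.

Two questions remain open. For exponential servers, our bounds in terms of $m$ alone are $\Omega(\ln m/\ln\ln m)$ and $O(m)$. For the $p$-norm of delay, we have not proved an upper bound matching Corollary 2.

## Appendix A: Proof of Proposition 1

Fix $y\ge u$ and write $\mathcal O=\mathcal O_{v+1}(y)$. Call task $j$ *new* if $\alpha_j+vT\ge u$. Call it *pending* if it is not new and $z_j>u$, and *past* otherwise. In numerical order, the past tasks come first, then the pending tasks, then the new tasks.

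Every pending task lies in $\mathcal O_v(u)$. So does every past task in $\mathcal O$, since it has $l_j\notin S$ and $\alpha_j+vT<z_j\le u$.

*Mark* all pending tasks, and all new tasks that the other schedule runs outside $S$. It suffices to show that the number of non-past tasks in $\mathcal O$ is at most the number of marked tasks.

Put $\beta_j=\max\{u,\alpha_j+vT\}$ and $z_0=0$. Cut the non-past tasks into consecutive blocks, starting a block at $i$ whenever $z_{i-1}\le\beta_i$. The first non-past task meets this condition.

Consider a block that starts at $i$ and meets $\mathcal O$, and let $k$ be its last member in $\mathcal O$. We show that, among tasks $i,\ldots,k$, at least as many are marked as lie in $\mathcal O$. If $k$ is pending, all of them are marked.

Suppose that $k$ is new. Then $y^*:=\beta_k+T<\min\{y,z_k\}$. Every $x\in[\beta_i,y^*]$ is backlogged. Indeed, let $j$ be the least index with $j\ge i$ and $z_j>x$. Then $j\le k$, and either $j=i$ or $\beta_j<z_{j-1}\le x$. In both cases $\alpha_j\le\beta_j\le x<z_j$.

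The other schedule runs each unmarked task among $i,\ldots,k$ on a server in $S$, within $[\beta_i,y^*]$. Definition 1 associates with it a task $j$ such that $l_j\in S$ and $z_j\in(\beta_i,y^*]$. The associated tasks are distinct, because the half-open service intervals on one server are disjoint.

Each associated task has $i\le j<k$, since $z_{i-1}\le\beta_i$ and $y^*<z_k$. It also lies outside $\mathcal O$, since $l_j\in S$ and $z_j\le y$. So, among $i,\ldots,k$, at least as many tasks lie outside $\mathcal O$ as are unmarked. This proves the claim for the block, and summing over blocks finishes the proof. ∎

## Appendix B: Proof of Lemma 2

Give $\pi$ independent internal randomness. We generate the service times of the delayed run in order of assignment. Suppose that its next assignment is to server $l$ at time $y$.

If $y<u$, or $l\notin S$, or $l$ is idle under TB-FCFS at time $\psi(y)$, draw the service time $X$ independently according to $\bar F_l$.

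Otherwise, call the task that TB-FCFS is running on $l$ at time $\psi(y)$ the *partner*. Let $\chi$ be its elapsed service time and $R$ its remaining service time. We will arrange that $R\le X$. By (3), the partner then finishes by time $\psi(y+X)$. Tasks of the delayed run do not overlap on $l$, so by induction the current partner has not been a partner before.

Condition on the history of TB-FCFS up to $\psi(y)$, the internal randomness of $\pi$, the service times generated so far, and the remaining times of the earlier partners. These data involve the current partner's service time only through the fact that it exceeds $\chi$. By (1), the conditional probability that $R>x$ is
$$\bar F_l(\chi+x)/\bar F_l(\chi)\le\bar F_l(x).$$
Stochastically ordered distributions have an almost surely ordered coupling [11, Theorem 1.A.1]. Using $R$ and fresh randomness, we can therefore generate $X\ge R$ with conditional complementary distribution function $\bar F_l$.

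In all cases, $X$ has the correct distribution given the history up to $\psi(u)$, the internal randomness of $\pi$, and the earlier generated service times. This proves the first claim.

Now suppose that $l\in S$, $y\ge u$, and $y'=y+X$ is backlogged. Any task that TB-FCFS had on $l$ at time $\psi(y)$ has finished by $\psi(y')$. Yet $l$ is busy at $\psi(y')$. So some task $j$ starts on $l$ during $(\psi(y),\psi(y')]$, and (4) gives $z_j\in(y,y']$. ∎

## Appendix C: Proof of Lemma 4

We separate a truncated part of each service time from its excess, as is customary in stochastic load balancing [12]. Let $x_j$ be the least power of two with $x_j\ge w_j$. Since $x_j<2W$,
$$D_{\max}\le7W+\sum_j(X_j-3x_j)^+.$$
Both $x_j$ and $l_j$ are known when task $j$ starts. Also $\theta_{l_j}\le w_j\le x_j$, so $\bar F_{l_j}(x_j)\le1/2$. By (1),
$$\mathbb E(X_j-3x_j)^+=\mathbb E\int_{3x_j}^\infty\bar F_{l_j}(t)\,dt\le\mathbb E\Big[x_j\sum_{k\ge3}\bar F_{l_j}(x_j)^k\Big]\le\mathbb E\big[2x_j\bar F_{l_j}(x_j)^3\big].$$

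Fix a power of two $x$. The tasks with $x_j=x$ are $x$-admissible. They use groups whose index $c$ satisfies $x=2^{c+i}$ for some integer $i\ge0$. In such a group, $\bar F_l(x)\le2^{-2^i}\le2^{-i-1}$. By Lemma 3, the sum of $\bar F_{l_j}(x)^3$ over these tasks in this group is at most
$$\int_0^{2^{-i-1}}\frac{3\eta^2}{2\eta}\,d\eta=\frac34\cdot4^{-i-1}.$$
The total over all groups is at most $1/4$. The distinct values of $x_j$ sum to less than $4W$. Hence $\sum_j2x_j\bar F_{l_j}(x_j)^3\le2W$ on every sample path, and the lemma follows. ∎

## Appendix D: Proof of Lemma 5

Divide the tasks into *units* of $B$ tasks with a common arrival time. Knowing the heights, plan the units in arrival order, using time slots of length one. In a slot, each active level runs one unit.

- In a stage $q<H$, use levels $1,\ldots,q+1$ for $q$ slots.
- In stage $q=H$, use levels $1,\ldots,q$ for $q+1$ slots.

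For $0\le i<q$, exactly $(i+2)q$ units of stage $q$ have arrived by time $t_q+i$. Since $(i+1)(q+1)\le(i+2)q$, no unit is planned before it arrives. Each unit is planned to finish within two slots of its arrival. Level $q$ is used only in rounds with $H\ge q$, so it receives at most $L^3n_q$ units in expectation.

Each level starts its next unit at the planned time or when its previous unit ends, whichever is later. In system (b), it gives $\lambda_q$ tasks of the unit to each of its servers.

Let $Y$ be the duration of a unit on level $q$, and put $\varepsilon=L^{-3}$. In system (a), $\mathbb E e^{\varepsilon\lambda_q(Y-1)}=(1-\varepsilon)^{-1}\le2$. In system (b), $Y$ is a maximum of at most $B$ gamma variables, so
$$\mathbb E e^{\varepsilon\lambda_q(Y-1)}\le B\Big(\frac{e^{-\varepsilon}}{1-\varepsilon}\Big)^{\lambda_q}\le Be^{\varepsilon^2\lambda_q}.$$
Since $\varepsilon\lambda_q\ge1$, we have $x^+\le e^{\varepsilon\lambda_qx}$. In both systems, therefore,
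$$\mathbb E(Y-1-2\varepsilon)^+\le2Be^{-\varepsilon^2\lambda_q}=2Be^{-L^3\lambda_{q+1}}.$$
Let $Z$ be the sum of $(Y-1-2\varepsilon)^+$ over all units. For $L\ge5$,
$$\mathbb E[Z]\le\sum_{q=1}^L2BL^3n_qe^{-L^3\lambda_{q+1}}\le2L^{9L+4}e^{3L-L^3}\le1.$$

Suppose first that all durations were capped at $1+2\varepsilon$. Each unit would then finish at most $2\varepsilon L^3=2$ later than planned. Rounds would not overlap, because $L(L+1)/2+3\le L^2$. Removing the caps postpones any completion by at most $Z$. Thus this policy has $D_{\max}\le4+Z$, which proves the lemma. ∎

## Appendix E: Proof of Lemma 6

Call a round *full* if $H=L$. The probability that no round is full is $(1-n_L/n_1)^{n_1}\le e^{-n_L}<0.01$.

For $q<L$, say that a round *overreaches at stage $q$* if $H\ge q$ and, during that stage, $P$ starts an $L$-exposed task on a level above $q$. Servers on those levels have $\bar F_l(L)\ge e^{-L\lambda_{q+1}}$. By Lemma 1, the expected number of rounds that overreach at stage $q$ is at most $e^{L\lambda_{q+1}}$.

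Whether a given round overreaches at stage $q$ depends only on the arrivals before $t_{q+1}$, the service times, and the internal randomness of $P$. Given this event, the round is therefore full with probability $n_L/n_q$. So the probability that some full round overreaches is at most
$$\sum_{q<L}e^{L\lambda_{q+1}}\frac{n_L}{n_q}\le L\,8^L\,2^{-L^{10}}<0.01.$$

Consider the first full round, and put $s=\lfloor L/4\rfloor$. Let $Q$ count the completions on levels $1,\ldots,q$ during $(t_q,t_{q+1}]$, summed over $q\le L$, together with all completions during $(t_{L+1},t_{L+1}+s]$. Define
$$\bar Q=B\Big(\sum_{q=1}^Lq^2+Ls\Big)\le BL^3.$$
In system (a), service times are at least one, so $Q\le\bar Q$. In system (b), generate completions by independent Poisson clocks at the servers. Given the heights, $Q$ is then at most a Poisson variable of mean $\bar Q$. By Chebyshev's inequality, $Q>\bar Q+BL^2/4$ has probability at most $16/(BL)<0.01$.

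Thus, in either system, with probability at least $0.97$ a full round exists, no full round overreaches, and $Q\le\bar Q+BL^2/4$. We claim that $D_{\max}>L/4$ on this event.

This is clear if some service time exceeds $L$. Otherwise all tasks are $L$-exposed. A task of the first full round that completes during $(t_q,t_{q+1}]$ then ran on one of the levels $1,\ldots,q$. So at most $Q$ tasks of the round finish by time $t_{L+1}+s$. But the number of its tasks is
$$B\sum_{q=1}^Lq(q+1)>\bar Q+BL^2/4.$$
Some task that arrived by time $t_{L+1}-1$ is therefore unfinished at time $t_{L+1}+s$. Its delay exceeds $s+1>L/4$. Hence $\mathbb E[D_{\max}(P)]\ge0.97\,L/4\ge L/5$. ∎

## References

[1] J. Dean and L. A. Barroso, "The tail at scale," *Communications of the ACM*, vol. 56, no. 2, pp. 74–80, 2013.

[2] Y. Sun, C. E. Koksal, and N. B. Shroff, "Near delay-optimal scheduling of batch jobs in multi-server systems," arXiv:2309.16880, 2023.

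[3] W. Lin and P. R. Kumar, "Optimal control of a queueing system with two heterogeneous servers," *IEEE Transactions on Automatic Control*, vol. 29, no. 8, pp. 696–703, 1984.

[4] N. Bansal and B. Cloostermans, "Minimizing maximum flow-time on related machines," *Theory of Computing*, vol. 12, no. 14, pp. 1–14, 2016.

[5] S. Anand, K. Bringmann, T. Friedrich, N. Garg, and A. Kumar, "Minimizing maximum (weighted) flow-time on related and unrelated machines," in *ICALP*, 2013, pp. 13–24.

[6] F. Eberle, A. Gupta, N. Megow, B. Moseley, and R. Zhou, "Configuration balancing for stochastic requests," in *IPCO*, 2023.

[7] V. Gupta, B. Moseley, M. Uetz, and Q. Xie, "Greed works: Online algorithms for unrelated machine stochastic scheduling," arXiv:1703.01634, 2017.

[8] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal, "Balanced allocations," *SIAM Journal on Computing*, vol. 29, no. 1, pp. 180–200, 1999.

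[9] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *IEEE FOCS*, 1977, pp. 222–227.

[10] S. Leonardi and D. Raz, "Approximating total flow time on parallel machines," in *ACM STOC*, 1997.

[11] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[12] J. Kleinberg, Y. Rabani, and É. Tardos, "Allocating bandwidth for bursty connections," *SIAM Journal on Computing*, vol. 30, no. 1, pp. 191–217, 2000.
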